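\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\te}{\tilde{\eta}}
\newcommand{\he}{\hat{\eta}}
\newcommand{\ty}{\tilde{y}}

\title{Trapping of the Kalman Filter in Output Feedback Control\\ of Non-Minimum Phase Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boker and Khalil stabilize a class of non-minimum phase systems under the hypothesis that the Riccati equation of a Kalman filter has a bounded solution in closed loop. We ask what this hypothesis demands of the plant. We identify points, called traps, where an unstable internal mode is unobservable and the state feedback vector field is parallel to that mode. Given a nondegenerate trap, in any dimension and for any constant weights, the loop with the Kalman filter has a solution whose estimate converges to the trap while the true state and the Riccati matrix diverge. In the normal form, under nondegeneracy conditions on the plant and the feedback, an unstable pole-zero cancellation at any other set point creates a trap. With one internal state and a growth condition, this gives a necessary and sufficient test for the hypothesis. For a class of second-order plants, divergence occurs for every initial covariance. Under a sign condition it occurs from an open set, and no observer gain that corrects toward the true state achieves semi-global stabilization.
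\end{abstract}

\section{Introduction}

Semi-global output feedback stabilization of non-minimum phase systems was obtained in \cite{isidori,nazrulla} from a stabilizer for an auxiliary system. For plants that are linear in the internal state, Boker and Khalil \cite{bk} gave a design that starts from any state feedback satisfying an ISS condition. It uses the observer of \cite{bk13}, in which an extended high-gain observer supplies a virtual output to a Kalman filter. No observability condition is placed on the plant. Instead, the Riccati equation of the filter is assumed to have a bounded solution along the closed-loop trajectory.

Such bounds are known for uniformly observable triangular systems \cite{pk,krener}. Without uniform observability, several papers need observability or detectability only at the target. Paper \cite{dissipative} shows that detectability at the target suffices for dissipative state-affine systems with a Luenberger observer. Paper \cite{avoid} perturbs the feedback of a bilinear system so that the closed-loop inputs are observable. Paper \cite{switched} notes that a Kalman-like gain may degenerate and prevents this by switching, and \cite{shim,templates} use sampled or hybrid controllers. On the negative side, \cite{sattar} observes that, with bilinear observations, a Kalman filter started at a zero estimate can generate a zero input and learn nothing. That effect is related to incomplete learning in adaptive control \cite{lai}, where an estimate comes to rest at an uninformative value.

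These results suggest that the hypothesis of \cite{bk} might hold automatically when the target is observable. Indeed, the innovation is always square integrable, and with zero innovation the estimate follows the state feedback system to the target, where observability is restored.

We show that this is false and identify the mechanism. If an unstable mode is unobservable at some other point, the instability feeds the Riccati matrix. The growing gain then turns a vanishing innovation into a constant correction, which can cancel the drift toward the target. The estimate is held at a point that is not an equilibrium of the state feedback system. We prove this for every dimension and relative degree, under nondegeneracy conditions that persist under perturbation of the plant and the feedback. For a class of second-order plants we also show that the failure has an open basin and cannot be removed by tuning. We are not aware of an earlier obstruction of this kind for plants that are observable at the target.

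Section~\ref{s2} sets up the problem and defines traps. Section~\ref{s3} contains three theorems and their consequence for the output feedback controller. Section~\ref{s4} gives two examples, and Section~\ref{s5} concludes.

\section{Preliminaries}\label{s2}

\subsection{Problem Formulation}
The plant of \cite{bk} is
\begin{equation}\label{plant}
\dot\eta=A_1(\xi,u)\eta+\phi_0(\xi,u),\qquad
\dot\xi=A\xi+B[C_1(\xi,u)\eta+a(\xi,u)],\qquad y=\xi_1,
\end{equation}
where $\eta\in\RR^m$, $\xi\in\RR^\rho$, $u\in\RR$, and $(A,B)$ is a chain of $\rho$ integrators. A state feedback $u=\gamma(\eta,\xi)$ is given.

\begin{assumption}\label{as1}
The functions $A_1,\phi_0,C_1,a,\gamma$ are $C^\infty$, and $\phi_0,a,\gamma$ vanish at the origin.
\end{assumption}

\begin{assumption}\label{as2}
The system \eqref{plant} with $u=\gamma(\eta+\Delta,\xi)$ is input-to-state stable (ISS) with input $\Delta$.
\end{assumption}

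Both assumptions hold throughout. Let $F$ be the vector field of \eqref{plant} under $u=\gamma(\eta,\xi)$. By Assumption~\ref{as2}, its only zero is the origin. We denote its last component, $C_1\eta+a$, by $g(\eta,\xi)$.

\subsection{The Auxiliary System}
The controller of \cite{bk} is built to recover an auxiliary system in which $\xi$ and the virtual output $\sigma=C_1\eta$ are measured, a Kalman filter produces $\he$, and $u=\gamma(\he,\xi)$. Put
\[
z=(\he,\xi),\quad \te=\eta-\he,\quad \cA(z)=A_1(\xi,\gamma(z)),\quad \cC(z)=C_1(\xi,\gamma(z)),
\]
and let $\nu=\sigma-\cC\he=\cC\te$ be the innovation. The auxiliary system is
\begin{align}
&\dot z=F(z)+\begin{bmatrix}L\\ B\end{bmatrix}\nu,\qquad \dot{\te}=\cA\te-L\nu,\label{aux}\\
&L=P\cC^T/R,\qquad \dot P=\cA P+P\cA^T+Q-P\cC^T\cC P/R,\qquad P(0)=P_0>0,\label{ric}
\end{align}
with weights $Q=Q^T>0$ and $R>0$. The function $V=\te^TP^{-1}\te$ satisfies
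\begin{equation}\label{V}
\dot V=-\nu^2/R-\te^TP^{-1}QP^{-1}\te .
\end{equation}
A solution satisfies the \emph{Riccati hypothesis} \cite[Assumption 3]{bk} if it exists on $[0,\infty)$ with $P$ and $P^{-1}$ bounded.

\subsection{Traps}
\begin{definition}\label{def}
A point $z^*\ne0$ is a \emph{trap} if there are $v\in\RR^m$, $\lambda>0$ and $s\in\RR$ such that
\begin{equation}\label{trap}
\cA(z^*)v=\lambda v,\qquad \cC(z^*)v=0,\qquad F(z^*)+s\begin{bmatrix}v\\0\end{bmatrix}=0,\qquad v^Tv=1.
\end{equation}
The trap is \emph{nondegenerate} if the Jacobian of \eqref{trap} with respect to $(z^*,v,\lambda,s)$ is nonsingular, and the pair induced by $(\cA(z^*),\cC(z^*))$ on $\RR^m/\operatorname{span}v$ is detectable.
\end{definition}

Necessarily $s\ne0$. There are as many equations in \eqref{trap} as unknowns. By the implicit function theorem, a nondegenerate trap survives every sufficiently $C^1$-small change of $F$, $\cA$ and $\cC$.

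\subsection{Formal and True Solutions}
We use the following result of Kuznetsov \cite{kuz89}; see \cite{kf} for its use in proving instability.

\begin{lemma}\label{kuz}
Let $\Phi$ be $C^\infty$ near $(0,U^*)$ and let $j\ge1$ be an integer. Suppose that
\[
\tau^{j+1}\,dU/d\tau=\Phi(\tau,U)
\]
is formally satisfied by a series $U^*+\sum_{k\ge1}\tau^kU_k(\ln\tau)$, where the $U_k$ are real vector polynomials. Then it has a solution on some interval $(0,\tau_0]$ with this asymptotic expansion as $\tau\to0$.
\end{lemma}

Paper \cite{kuz89} concerns autonomous systems. The time variable $t'=\tau^{-j}$ puts the equation in that form, namely $d\tau/dt'=-\tau^{j+1}/j$, $dU/dt'=-\Phi/j$. The case without logarithms is in \cite{kuz72}.

\section{Main Results}\label{s3}

\subsection{Divergence at a Trap}
\begin{theorem}\label{t1}
Let $z^*$ be a nondegenerate trap, and let $Q>0$ and $R>0$ be any constant weights. Then, for some $z(0)$, $\te(0)$ and $P_0>0$, the solution of \eqref{aux}--\eqref{ric} exists on $[0,\infty)$ and satisfies
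\[
z(t)\to z^*,\qquad \nu(t)\to0,\qquad e^{-\lambda t}\eta(t)\to c_1v,\qquad e^{-2\lambda t}P(t)\to c_2vv^T,
\]
with $c_1\neq0$ and $c_2>0$.
\end{theorem}

Along this solution the output, the control and the estimate converge, and the innovation tends to zero, while the plant state grows exponentially.

In the normal form, traps can be located from the plant. Let $\xi^y=(y,0,\dots,0)^T$, and let $\mathcal O(y)$ be the $m\times m$ observability matrix of $(A_1(\xi^y),C_1(\xi^y))$. At a simple zero $y^*$ of $\det\mathcal O$, the kernel of $\mathcal O(y^*)$ is a line invariant under $A_1(\xi^{y^*})$. It is therefore spanned by a unit eigenvector $v$ with a real eigenvalue $\lambda$. This is a pole-zero cancellation at the set point $y^*$.

\begin{corollary}\label{c1}
Let $A_1,\phi_0,C_1$ be independent of $u$. Suppose that $\det\mathcal O$ has a simple zero $y^*\ne0$ with $\lambda>0$, and that $A_1(\xi^{y^*})$ is nonsingular. Put $\eta_e=-A_1(\xi^{y^*})^{-1}\phi_0(\xi^{y^*})$, and suppose that
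\begin{equation}\label{line}
s\mapsto g(\eta_e-sv/\lambda,\ \xi^{y^*})
\end{equation}
has a simple zero. Then there is a nondegenerate trap, and Theorem~\ref{t1} applies.
\end{corollary}

If $a$ is affine in $u$ and $\gamma$ is affine in $\eta$, the condition on \eqref{line} says only that $(\partial g/\partial\eta)v\ne0$ at $\xi^{y^*}$. With one internal state there is a converse.

\begin{corollary}\label{c2}
Let $m=1$ and $\rho\geq1$. Let $A_1$ and $C_1$ depend only on $y$, with $C_1(0)\neq0$, and let $\phi_0$ be independent of $u$. At each zero $y$ of $C_1$, suppose that $C_1'(y)\ne0$, that $A_1(y)\ne0$, and that $g(\cdot,\xi^y)$ has a simple zero. Suppose also that $A_1\le KC_1^2-\delta$ for large $|y|$, with $K,\delta>0$. For any constant weights, the following are equivalent:
\begin{enumerate}
\item[(a)] the Riccati hypothesis holds for all $z(0)$, $\te(0)$ and $P_0>0$;
\item[(b)] $(z,\te)\to0$ for all $z(0)$, $\te(0)$ and $P_0>0$;
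\item[(c)] $A_1(y)<0$ whenever $C_1(y)=0$.
\end{enumerate}
\end{corollary}

\begin{remark}
The proof shows that (c) bounds $P$ from above along \emph{every} signal $y(\cdot)$. In this class, assuming a bound only along closed-loop trajectories therefore admits no additional plants.
\end{remark}

\subsection{Proof of Theorem 1 and Its Corollaries}
Replacing $v$ by $-v$ if necessary, we take $s>0$. After an orthogonal change of the $\eta$ coordinates, $v$ is the first unit vector.

\emph{Step 1: separating the unstable direction.} For $w\in\RR^{m-1}$ let
\[
W=\begin{bmatrix}1\\w\end{bmatrix},\qquad J=\begin{bmatrix}0\\I_{m-1}\end{bmatrix},\qquad N=\begin{bmatrix}-w&I_{m-1}\end{bmatrix},
\]
so that $NW=0$ and $NJ=I$. Every pair $(P,\te)$ with $P>0$ has a unique representation
\[
P=pWW^T+J\Pi J^T,\qquad \te=EW+Jd,\qquad p>0,\quad\Pi>0.
\]
When $m=1$, the variables $w,d,\Pi$ are absent. Define
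\[
h=\cC W,\quad c=\cC J,\quad \alpha=v^T\cA W,\quad \beta=v^T\cA J,\quad \bar A=N\cA J,\quad q=v^TQv,\quad r=\Pi\beta^T+NQv .
\]
Then $\nu=Eh+cd$ and $P\cC^T=phW+J\Pi c^T$. Differentiating $Pv=pW$, $\Pi=NPN^T$, $E=v^T\te$ and $d=N\te$, with $\dot N=-\dot wv^T$, shows that the equations for $(P,\te)$ are equivalent to
\begin{align}
\dot p&=2\alpha p+q-p^2h^2/R, & \dot w&=N\cA W-\Pi c^Th/R+r/p,\nonumber\\
\dot E&=\alpha E+\beta d-ph\nu/R, & \dot d&=(\bar A-\Pi c^Tc/R)d-rE/p,\nonumber\\
\dot\Pi&=\bar A\Pi+\Pi\bar A^T+NQN^T-\Pi c^Tc\Pi/R.\label{Pi}
\end{align}

\emph{Step 2: scaling.} Set
\begin{equation}\label{scale}
p=\tau^{-4},\qquad E=\kappa\tau^{-2},\qquad d=\tau D,\qquad h=\tau^3H .
\end{equation}
With $\mu=\kappa H+cD$ we have $\nu=\tau\mu$ and $ph\nu=H\mu$. The equation for $p$ becomes
\begin{equation}\label{tau}
\dot\tau=-b\tau,\qquad b=\frac\alpha2-\frac{\tau^2H^2}{4R}+\frac{q\tau^4}{4}.
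\end{equation}
The remaining equations are \eqref{Pi} and
\begin{align*}
\dot\kappa&=(\alpha-2b)\kappa+\tau^3\beta D-\tau^2H\mu/R,\\
\dot D&=(\bar A-\Pi c^Tc/R+bI)D-\tau\kappa r,\\
\dot z&=F(z)+\begin{bmatrix}(HW+\tau J\Pi c^T)\mu/R\\ \tau B\mu\end{bmatrix},\\
\dot w&=N\cA W-\tau^3\Pi c^TH/R+\tau^4r .
\end{align*}
Let $X=(\kappa,D,z,w,\Pi)$. Dividing by $-b$ gives a system
\begin{equation}\label{dae}
\tau\,dX/d\tau=G(X,H,\tau),\qquad h(X)=\tau^3H .
\end{equation}

At $(z,w)=(z^*,0)$, the pair $(\bar A,c)$ is the detectable pair of Definition~\ref{def}, and $NQN^T>0$. Hence \eqref{Pi} has an equilibrium $\Pi^*>0$ there. Consider the point
\[
X^*=(Rs,\,0,\,z^*,\,0,\,\Pi^*),\qquad H=1,\qquad\tau=0 .
\]
There $b=\lambda/2>0$, so $G$ is $C^\infty$ nearby. By \eqref{trap}, both $G$ and $h$ vanish at this point.

\emph{Step 3: a formal solution.} With all derivatives evaluated at this point, let
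\[
\mathcal M(k)=\begin{bmatrix}kI-G_X&-G_H\\ h_X&0\end{bmatrix}.
\]
We claim that the polynomial $\det\mathcal M$ is not identically zero. Group the unknowns as $(\kappa,D)$, $(z,w,H)$ and $\Pi$, and put the last row of $\mathcal M$ in the second group. The linearized equations of the first group involve only that group, because $D=0$, $\tau=0$ and $\alpha-2b=O(\tau^2)$. Those of the second group do not involve $\Pi$. Thus $\mathcal M$ is block triangular.

Its first and third diagonal blocks are $kI$ minus a constant matrix. At $k=0$, the second block is, up to nonzero row factors, the Jacobian of
\[
(z,w,H)\mapsto\Big(F(z)+sH^2\begin{bmatrix}W\\0\end{bmatrix},\ N\cA W,\ \cC W\Big).
\]
This is the linearization of \eqref{trap} with $\delta v=J\delta w$ and $\delta s=2s\,\delta H$, after the first row of the eigenvector equation has been used to eliminate $\delta\lambda$. It is nonsingular by assumption, which proves the claim.

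Now put $\ell=\ln\tau$ and substitute
\[
X=X^*+\sum_{k\ge1}\tau^kX_k(\ell),\qquad H=1+\sum_{k\ge1}\tau^kH_k(\ell)
\]
into \eqref{dae}. The terms of order $\tau^k$ give
\[
\mathcal M\Big(k+\frac{d}{d\ell}\Big)\begin{bmatrix}X_k\\H_k\end{bmatrix}=f_k(\ell),
\]
where $f_k$ is a polynomial determined by the coefficients of lower order. The scalar operator $\det\mathcal M(k+d/d\ell)$ is nonzero and has constant coefficients, so it maps the polynomials onto themselves. Solve $\det\mathcal M(k+d/d\ell)\,\bar f_k=f_k$ and apply the adjugate of $\mathcal M(k+d/d\ell)$ to $\bar f_k$. This gives polynomials $X_k,H_k$. By induction, \eqref{dae} has a formal solution.

\emph{Step 4: a true solution.} The claim in Step 3 implies $h_X\ne0$, so we can complete $h$ to local coordinates $(h,Y)$ near $X^*$. Substitute $h=\tau^3H$. For $\tau>0$, the system \eqref{dae} is then equivalent to
\[
\tau^4\,dH/d\tau=h_XG-3\tau^3H,\qquad \tau^4\,dY/d\tau=\tau^3Y_XG .
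\]
The right-hand sides are $C^\infty$ in $(\tau,H,Y)$. Lemma~\ref{kuz} gives a solution with $X-X^*=O(\tau^{1/2})$ and $H-1=O(\tau^{1/2})$. We shrink $\tau_0$ so that $\Pi>0$ and $b\ge\lambda/4$ on $(0,\tau_0]$.

Restore the time $t$ through \eqref{tau}, with $\tau(0)=\tau_0$. Then $\tau$ decays exponentially, so $b-\lambda/2=O(\tau^{1/2})$ is integrable. Hence $e^{\lambda t/2}\tau(t)$ has a positive limit. The theorem follows from \eqref{scale}, $\nu=\tau\mu$ and $\eta=\he+\te$. \hfill$\Box$

\medskip
\emph{Proof of Corollary~\ref{c1}.} Let $s$ be the simple zero of \eqref{line}. Then $z^*=(\eta_e-sv/\lambda,\xi^{y^*})$ satisfies \eqref{trap}. The induced pair is observable because $\ker\mathcal O(y^*)=\operatorname{span}v$.

Let $(\delta\eta,\delta\xi,\delta v,\delta\lambda,\delta s)$ lie in the kernel of the Jacobian. The chain of integrators gives $\delta\xi=(\delta y,0,\dots,0)^T$. The identity
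\[
C_1A_1^kv=\lambda^kC_1v+\sum_{i=0}^{k-1}\lambda^{k-1-i}C_1A_1^i(A_1-\lambda I)v
\]
and the first two equations of \eqref{trap}, linearized, give $\delta y\,\mathcal O'(y^*)v+\mathcal O(y^*)\delta v=0$. Since the zero of $\det\mathcal O$ is simple, $\mathcal O'(y^*)v$ is not in the range of $\mathcal O(y^*)$. Hence $\delta y=0$ and $\delta v\in\operatorname{span}v$. The normalization gives $\delta v=0$, and then $\delta\lambda=0$. The remaining equations are $A_1\delta\eta+v\,\delta s=0$ and $(\partial g/\partial\eta)\delta\eta=0$. Because $(\partial g/\partial\eta)v\ne0$, they give $\delta s=0$ and $\delta\eta=0$. \hfill$\Box$

\medskip
\emph{Proof of Corollary~\ref{c2}.} If (c) fails, Corollary~\ref{c1} shows that (a) and (b) fail. If (c) holds, compactness lets us adjust $K$ and $\delta$ so that $A_1\le KC_1^2-\delta$ for all $y$. Then
\[
\dot P\le C_1^2P(2K-P/R)+Q-2\delta P,
\]
so $P\le\bar P:=\max\{P_0,2KR,Q/(2\delta)\}$. By \eqref{V}, $\dot V\le-(Q/\bar P)V$, and $\te^2\le\bar PV$ decays exponentially. Assumption~\ref{as2} then gives existence on $[0,\infty)$ and (b). Finally, $P$ is bounded away from zero because $Q>0$ and the coefficients of \eqref{ric} are bounded. This gives (a). \hfill$\Box$

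\subsection{Prescribed Covariance and Open Basins}
In Theorem~\ref{t1}, the matrix $P_0$ is chosen together with the solution. For second-order plants we can prescribe it, allow time-varying weights as in \cite{bk}, and dispense with Lemma~\ref{kuz}.

\begin{assumption}\label{as3}
We have $m=\rho=1$, and $A_1,\phi_0,C_1$ are independent of $u$. The function $C_1$ has a simple zero $y^*\ne0$ with $\lambda=A_1(y^*)>0$. The function $g(\cdot,y^*)$ has a simple zero $\he^*$, and no zero strictly between $\he^*$ and $\eta_e=-\phi_0(y^*)/\lambda$.
\end{assumption}

Then $z^*=(\he^*,y^*)$ is a trap with $v=1$ and $s=\lambda(\eta_e-\he^*)$.

\begin{theorem}\label{t2}
Let Assumption~\ref{as3} hold. Fix $P_0>0$ and continuous weights $Q(t),R(t)$ that lie between positive constants. For every sufficiently large $|\eta(0)|$ with $s\eta(0)>0$, there is $z(0)$ such that the solution of \eqref{aux}--\eqref{ric} exists on $[0,\infty)$ and
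\begin{equation}\label{div}
z(t)\to z^*,\qquad |\eta(t)|\to\infty,\qquad P(t)\to\infty,\qquad \nu\ \text{is bounded}.
\end{equation}
If $sC_1'(y^*)<0$, then \eqref{div} holds for a nonempty open set of initial states $(\eta(0),z(0))$.
\end{theorem}

\subsection{Proof of Theorem 2}
\emph{Step 1: estimates that hold for any gain.} The reflections $\eta\to-\eta$ and $y\to-y$ preserve the form of the system and the sign of $sC_1'(y^*)$. Put
\[
x=\he-\he^*,\qquad \ty=y-y^*,\qquad g_0(x)=g(\he^*+x,y^*).
\]
We have $g_0(s/\lambda)\neq0$, since $F$ has no zero other than the origin. After reflections we may therefore assume that $s>0$ and that $g_0>0$ on $(0,s/\lambda]$. Choose $x_0>0$, $x_1>s/\lambda$ and $b_0,c_0,\delta>0$ such that, on the rectangle $\mathcal R=\{-x_0\le x\le x_1,\ |\ty|\le\delta\}$,
\[
xg_0(x)\ge b_0x^2,\qquad A_1(y)\ge\lambda/2,\qquad |C_1'(y)|\ge c_0 .
\]
On $\mathcal R$,
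\begin{equation}\label{xy}
\dot x=\lambda x-s+O(|\ty|)+L\nu,\qquad \dot{\ty}=g_0(x)+O(|\ty|)+\nu .
\end{equation}
Let $\eta_0=\eta(0)$ be large. The constants in $O(\cdot)$ and the constants $k_i$ are independent of $t$ and $\eta_0$. Let $\Gamma(t)=\exp\int_0^tA_1(y)$. As long as the solution has stayed in $\mathcal R$, variation of constants in $\dot\eta=A_1\eta+\phi_0$ gives $\eta=\Gamma(\eta_0+O(1))$. Hence
\begin{equation}\label{growth}
\Gamma\ge e^{\lambda t/2},\qquad \eta_0\Gamma/2\le\te\le2\eta_0\Gamma .
\end{equation}

\emph{Step 2: the Kalman gain.} We have $L\nu=\theta\nu^2$, where $\theta=P/(R\te)$. From \eqref{aux}--\eqref{ric},
\[
\frac{d}{dt}\frac P\te=A_1\frac P\te+\frac Q\te,\qquad\text{so}\qquad
\frac P\te=\Gamma\Big[\frac{P_0}{\te(0)}+\int_0^t\frac{Q}{\Gamma\te}\Big].
\]
With \eqref{growth}, this yields
\begin{equation}\label{theta}
k_1\Gamma/\eta_0\le\theta\le k_2\te/\eta_0^2,\qquad k_1,k_2>0.
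\end{equation}

\emph{Step 3: a tube.} Define
\[
\omega=g_0(x)+\nu,\qquad \varrho=b_0|x|/2+\te^{-1/2},\qquad \cT=\{(x,\ty)\in\mathcal R,\ |\omega|\le\varrho\}.
\]
Let $\cT_+$ and $\cT_-$ be the parts of $\cT$ with $x\ge0$ and $x\le0$. The function $\varrho$ is smooth on each part. In $\cT$ we have $\nu=O(\varrho)=O(1)$, so $|\ty|\le|\nu|/(c_0\te)=O(1/\te)$. In particular, the sides $|\ty|=\delta$ are never reached. From $\nu=C_1\te$ and \eqref{xy},
\[
\dot\nu=C_1'\te\,\dot{\ty}+A_1\nu-\theta\nu^3/\te=C_1'\te\,\omega+O(1).
\]
Both $\dot x$ and $\dot\varrho$ are $O(1+\theta\nu^2)$. Moreover, $\te\varrho\ge(\eta_0/2)^{1/2}$, and $\theta\nu^2=O(\te\varrho/\eta_0^2)$ by \eqref{theta}. On the wall $|\omega|=\varrho$ we therefore have
\begin{equation}\label{wall}
\frac{d}{dt}(|\omega|-\varrho)=\te\varrho\,\big[C_1'(y)+O(\eta_0^{-1/2})\big],
\end{equation}
which has the sign of $C_1'(y^*)$. At $x=0$ we have $\theta\nu^2\le\theta/\te\le k_2/\eta_0^2$. Thus, in $\cT$,
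\begin{equation}\label{faces}
\dot x<0\ \text{ at }x=0,\qquad \dot x>0\ \text{ at }x=x_1 .
\end{equation}
Finally, $|\nu|\ge b_0|x|/2-\te^{-1/2}$ in $\cT$. By \eqref{growth} and \eqref{theta}, for each $\epsilon>0$ there is a time $T_\epsilon$, locally uniform in $\eta_0$, such that every solution that has stayed in $\cT$ satisfies
\begin{equation}\label{late}
\dot x\ge1\qquad\text{whenever }t\ge T_\epsilon\text{ and }|x|\ge\epsilon .
\end{equation}

A solution that never leaves $\cT$ exists for all time, by \eqref{growth} and \eqref{theta}. It cannot have $x\ge\epsilon$ after $T_\epsilon$, since it would then cross $x=x_1$. By \eqref{late}, it also satisfies $x>-\epsilon$ eventually. Hence $x\to0$. Together with \eqref{growth}, \eqref{theta} and $\ty=O(1/\te)$, this gives \eqref{div}.

\emph{Step 4: a solution that stays in $\cT_+$.} We use Wa\.zewski's retract argument \cite{waz}. For fixed $\eta_0$, the coordinates $(x,\omega/\varrho)$ identify the initial states in $\cT_+$ with $\mathcal S=[0,x_1]\times[-1,1]$.

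Suppose that $C_1'(y^*)>0$. By \eqref{wall} and \eqref{faces}, every boundary face is crossed outward and transversally. If all solutions left $\cT_+$, the value of $(x,\omega/\varrho)$ at the exit time would define a continuous retraction of $\mathcal S$ onto its boundary, which is impossible.

Suppose that $C_1'(y^*)<0$. Then solutions can leave only through $x=0$ or $x=x_1$. The corresponding sets $\mathcal S_0,\mathcal S_1\subset\mathcal S$ of initial states are disjoint, nonempty and relatively open. Since $\mathcal S$ is connected, $\mathcal S_0$ has a relative boundary point. That point belongs to neither set, so its solution never leaves.

\emph{Step 5: the open set.} Let $C_1'(y^*)<0$. Near the boundary point just found, there are interior points of $\mathcal S$ whose solutions first leave $\cT_+$ through $x=0$ at a time later than $T_{x_0}$. By transversality, this property persists under small changes of $(\eta(0),z(0))$. Such solutions enter $\cT_-$. By \eqref{wall}, \eqref{faces} and \eqref{late}, the flow then points inward on the wall, on $x=0$ and on $x=-x_0$. They therefore stay in $\cT_-$ and satisfy \eqref{div}. \hfill$\Box$

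\subsection{Arbitrary Tuning}
The initial states in Theorem~\ref{t2} depend on $Q$, $R$ and $P_0$. One might still hope to stabilize a given compact set by tuning the filter for that set. The next theorem rules this out.

Call a gain in \eqref{aux} \emph{admissible} if $LC_1(y)\ge0$ along solutions and
\[
L=L(t,\zeta,z,\nu),\qquad \dot\zeta=f(t,\zeta,z,\nu),\qquad\zeta(0)=\zeta_0,
\]
where $\zeta$ has any finite dimension and both maps are continuous and locally Lipschitz in $(\zeta,z,\nu)$. The sign condition says that the correction never pushes $\he$ away from $\eta$. It holds for every Kalman gain, including those with forgetting factors or state-dependent weights, and for $L=kC_1$ with $k\ge0$.

\begin{theorem}\label{t3}
Let Assumption~\ref{as3} hold with $sC_1'(y^*)<0$. There is a compact set $\mathcal K$ of initial states $(\eta(0),z(0))$, depending only on the plant and $\gamma$, with the following property. For every admissible gain, some solution of \eqref{aux} starting in $\mathcal K$ satisfies $|\te(t)|\ge e^{\lambda t/2}$ on its whole interval of existence. Along it, $z$ and $\nu$ are bounded independently of the gain.
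\end{theorem}

\subsection{Proof of Theorem 3}
We keep the normalization and the estimates of Step 1 above; the reflections also preserve $LC_1$. Let
\[
\mathcal K=\{\eta=\eta_0,\ \ty=0,\ 0\le x\le x_1\},\qquad \mathcal D=\mathcal R\cap\{\ty\ge0\}.
\]
All constants below, and the choice of a large $\eta_0$, are independent of the gain.

Consider a solution from $\mathcal K$ while it stays in $\mathcal D$. There $C_1(y)\le-c_0\ty$, so \eqref{xy} and \eqref{growth} give
\begin{equation}\label{damp}
\dot{\ty}\le g_0(x)-c_0\eta_0\Gamma\ty/4 .
\end{equation}
Let $\bar g$ be the maximum of $g_0$ on $[-x_0,x_1]$. Since $A_1$ is bounded on $\mathcal R$ and $\Gamma\ge1$,
\[
\frac{d}{dt}(\Gamma\ty)\le\Gamma\big(\bar g-c_0\eta_0\Gamma\ty/8\big),\qquad\text{hence}\qquad \Gamma\ty\le\frac{8\bar g}{c_0\eta_0}.
\]
Thus $\nu=O(1)$, and the side $\ty=\delta$ is not reached.

The side $x=-x_0$ is not reached either. Since $L\nu=LC_1\te\ge0$, we have $\dot x\ge-k_3$ for some $k_3>0$. Before reaching $-x_0$, the solution would therefore spend an interval of length $x_0/(2k_3)$ in $x\le-x_0/2$. On that interval, \eqref{damp} gives $\dot{\ty}\le-b_0x_0/2$. At its end we would have
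\[
\ty\le\frac{8\bar g}{c_0\eta_0}-\frac{b_0x_0^2}{4k_3}<0,
\]
a contradiction.

At points with $\ty=0$ and $x>0$ we have $\dot{\ty}>0$. So the solution stays in $\mathcal D$ until it meets one of the disjoint closed sets
\[
\mathcal E_1=\{x=x_1\},\qquad \mathcal E_0=\{\ty=0,\ x\le0\}.
\]
On $\mathcal E_1$ we have $\dot x\ge\lambda x_1-s-O(1/\eta_0)>0$. On $\mathcal E_0$ the innovation vanishes, so $\dot x=\lambda x-s<0$ whatever the gain. Hence $g_0(x)<0$ immediately afterwards. Since $\dot{\ty}-g_0(x)$ is a continuous multiple of $\ty$, we also have $\ty<0$ immediately afterwards. In both cases the solution leaves $\mathcal D$ at once.

By continuous dependence, the points of $\mathcal K$ whose solutions meet $\mathcal E_0$ first form a relatively open set, and so do those whose solutions meet $\mathcal E_1$ first. These sets are disjoint, and each contains an endpoint of the segment $\mathcal K$. Some point of $\mathcal K$ thus belongs to neither. Its solution stays in $\mathcal D$, and \eqref{growth} with $\eta_0\ge2$ completes the proof. \hfill$\Box$

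\subsection{Output Feedback}
In the feedback and the filter, the controller of \cite{bk} replaces $\xi$ by $\psi(\hat\xi)$ and $\sigma$ by $M_\sigma\operatorname{sat}(\hat\sigma/M_\sigma)$. Here $\psi$ is smooth, bounded, and equal to the identity for $\|\xi\|\le M_\xi$. The estimates obey
\begin{align*}
\dot{\hat\xi}&=A\hat\xi+B[\hat\sigma+a(\psi(\hat\xi),u)]+[\alpha_1/\varepsilon,\dots,\alpha_\rho/\varepsilon^\rho]^T(y-\hat\xi_1),\\
\dot{\hat\sigma}&=\phi_1(\he,\psi(\hat\xi))+(\alpha_{\rho+1}/\varepsilon^{\rho+1})(y-\hat\xi_1),
\end{align*}
where $\phi_1$ is smooth and $1,\alpha_1,\dots,\alpha_{\rho+1}$ are the coefficients of a Hurwitz polynomial.

Take a solution from Theorem~\ref{t1} or~\ref{t2}, or from Theorem~\ref{t3} with the gain \eqref{ric} and weights as in Theorem~\ref{t2}. It exists for all time because $z$ is bounded. Along it, $\xi$ and $\sigma=\cC\he+\nu$ are bounded, while $\eta$ and, by \eqref{V}, $P$ are unbounded.

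\begin{corollary}\label{c3}
Let $M_\xi>\sup\|\xi\|$ and $M_\sigma>\sup|\sigma|$ along such a solution. Start the output feedback system from the same $(\eta,\xi,\he,P)$ and from any fixed $(\hat\xi,\hat\sigma)$. Then $\sup_t\|\eta(t)\|$ and $\sup_t\|P(t)\|$ tend to infinity as $\varepsilon\to0$. In particular, the $\varepsilon$-independent Riccati bound of \cite[Assumption 4]{bk} fails.
\end{corollary}

\emph{Proof.} We use the finite-interval argument of \cite{bk}. Fix $T$ and a compact neighborhood of the given solution on $[0,T]$ in which $\|\xi\|<M_\xi$ and $|\cC\eta|<M_\sigma$. While $(\eta,\xi,\he,P)$ stays there, the saturations bound its derivative independently of $\varepsilon$. The errors $\chi_i=(\xi_i-\hat\xi_i)/\varepsilon^{\rho+1-i}$, $i\le\rho$, and $\chi_{\rho+1}=\cC\eta-\hat\sigma$ satisfy
\[
\varepsilon\dot\chi=\Lambda\chi+O(\varepsilon+\varepsilon\|\chi\|),\qquad\chi(0)=O(\varepsilon^{-\rho}),
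\]
with $\Lambda$ Hurwitz. Hence $\chi=O(\varepsilon)$ after a time $O(\varepsilon|\ln\varepsilon|)$. From then on, the slow equations differ from \eqref{aux}--\eqref{ric} by $O(\varepsilon)$. By Gronwall's inequality, the slow variables stay in the neighborhood for small $\varepsilon$ and converge to the given solution uniformly on $[0,T]$. Since $T$ is arbitrary, the claim follows. \hfill$\Box$

\section{Examples}\label{s4}
The example in \cite{bk} is $\dot\eta=y+\eta\cos y$, $\dot y=y^2+\eta+u$. Moving the cosine to the second equation gives
\[
\dot\eta=y+\eta,\qquad \dot y=y^2+\eta\cos y+u .
\]
Take $\gamma=-y^2-\eta\cos y-4\eta-3y$. The state feedback system is linear, with a double eigenvalue at $-1$. An error $\Delta$ in $\eta$ adds a term of size at most $5|\Delta|$, so Assumption~\ref{as2} holds. The linearization at the origin is controllable and observable. Moreover, for $u=0$ the triple $(y,\dot y,\ddot y)$ determines the state everywhere.

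Nevertheless, every zero $y^*$ of $\cos y$ satisfies Assumption~\ref{as3}, with
\[
\lambda=1,\qquad\eta_e=-y^*,\qquad\he^*=-\tfrac34y^*,\qquad sC_1'(y^*)=\tfrac14y^*\sin y^* .
\]
The last quantity is negative at $y^*=3\pi/2$. For every tuning allowed in Theorem~\ref{t2}, an open set of solutions of the auxiliary system therefore has $y\to3\pi/2$, $\he\to-9\pi/8$ and $\eta\to-\infty$. By Theorem~\ref{t3}, one compact set of initial states defeats all admissible gains.

When $C_1$ depends on $u$, as \cite{bk} permits, the failure can be visible for every $\varepsilon$. Consider
\[
\dot\eta=\eta+u,\qquad\dot y=-y+(1+u)\eta,\qquad\gamma=-2\eta .
\]
Assumption~\ref{as2} holds because the closed loop is a cascade of ISS systems, and the linearization at the origin is observable. There is a nondegenerate trap at $z^*=(1/2,0)$. In the output feedback controller, $\dot{\he}+\he$ is a continuous multiple of $1-2\he$. Hence $\he(0)<1/2$ implies $\he<1/2$ and $u>-1$ at all later times. If also $\eta(0)>1$, then $\eta(t)-1\ge(\eta(0)-1)e^t$, for all weights, all saturation levels and all $\varepsilon>0$.

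\section{Conclusions}\label{s5}
Closed-loop boundedness of the Riccati equation constrains the plant at set points far from the target. Every nondegenerate trap carries a divergent solution, and in the class of Corollary~\ref{c2} the hypothesis is equivalent to detectability at every set point. For second-order plants that satisfy Assumption~\ref{as3} and the sign condition, the trap has an open basin, and semi-global stabilization requires a change of the feedback or the observer beyond an admissible retuning of the gain.

We have not determined when traps have open basins in higher dimensions. For the output feedback system, we have shown in general that the overshoot is unbounded as $\varepsilon\to0$; divergence at fixed $\varepsilon$ is proved only for the second example.

\end{document}
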